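\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\Pois}{\mathrm{Pois}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Poisson Sum Representation of Infinite Server Queues with Batch Arrivals: A Short Proof by Marking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that independent and identically distributed batches arrive to an infinite server queue at the epochs of a stationary Poisson process. Daw and Pender showed that the steady-state number in system is distributed as a weighted sum of independent Poisson random variables, whose means are proportional to the expected gaps between the ordered service times of a batch. We give a short proof for both fixed and random batch sizes. If each customer is colored red with probability $1-z$, the generating function of the number in system is the probability that no red customer is present. This is the probability that an ordinary $M/G/\infty$ queue is empty, and a telescoping sum finishes the argument. No thinning theorem is used, and no moment condition is needed if infinite values are allowed. For exponential service, the coloring also explains why harmonic numbers appear in the model.
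\end{abstract}

\section{Introduction}

The study of infinite server queues with Poisson batch arrivals goes back at least to Shanbhag \cite{shanbhag} and Brown and Ross \cite{brown}. Much of this literature describes the number in system by a generating function whose exponent is an integral over the age of a batch. Formulas of this kind were developed further by Keilson and Seidmann \cite{keilson}, by Economou and Fakinos \cite{economou} and Toyoizumi \cite{toyoizumi} for dependent service times within a batch, and by Mehra and Taylor \cite{mehra} for networks.

Daw and Pender \cite[Theorems 2.11 and 3.8]{dp} expressed the steady-state distribution through order statistics, as a weighted sum of independent Poisson random variables. They split a queue with batches of size $n$ into $n$ dependent sub-queues and match Poisson components across them. They then reach random batch sizes by truncation and superposition. The simplest proof that we know of in the literature is the later one of Daw, Fralix, and Pender \cite[Theorem 1]{dfp}. It labels each batch by its size and by how many of its customers have left, and it obtains the joint independence of the label counts from the time-dependent thinning theorem for Poisson processes.

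In this paper we show that no joint distribution of counts is needed. The representation follows from one number, the probability that a queue \emph{without} batches is empty, and this number takes one line to compute. The reduction combines two known ideas. The first is van Dantzig's method of collective marks, which reads a generating function as the probability that no customer is marked; see Runnenburg \cite{runnenburg} and Kleinrock \cite[Chapter 7]{kleinrock}. The second is to regard a batch as a single customer who stays until its last member leaves, as is done for stability in \cite{toyoizumi,mehra}. We apply the second idea to the marked customers only. We have not seen this combination used to prove the representation.

\subsection{Main Contributions of Paper}

The representation itself is due to Daw and Pender. What this paper adds is the following.
\begin{enumerate}[i)]
\item We give a self-contained proof for stationary Poisson arrivals of i.i.d.\ batches, of fixed or random size and with general service. It uses only that the number of arrivals in an interval is Poisson and that their positions are conditionally uniform. As in \cite{dfp}, service times within a batch may be dependent.
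\item For fixed batch sizes and independent exponential service, we give a probabilistic explanation of the expected harmonic number that was found by series expansion in the large batch limit of \cite{dp}.
\end{enumerate}

\subsection{Organization of Paper}

Section~\ref{fixedSec} proves the representation for a fixed batch size and then turns to the harmonic numbers. Section~\ref{randomSec} treats random batch sizes and compares the argument with its predecessors. Section~\ref{concSec} concludes.

\section{Batches of Deterministic Size}\label{fixedSec}

We set up the model and compute the probability of an empty system in Subsection~\ref{modelSub}. The proof of the representation is in Subsection~\ref{markSub}. Subsection~\ref{harmSub} is an application to exponential service and is not needed elsewhere.

\subsection{The Model and the Probability of an Empty System}\label{modelSub}

We look backward from the moment at which the queue is observed. The ages $T_1<T_2<\cdots$ of the past batches form a Poisson process of rate $\lambda>0$ on $(0,\infty)$. A batch is a finite list of service times in $[0,\infty)$, one for each of its customers. The batches are i.i.d.\ and independent of their ages. A customer of batch $i$ is present if its service time exceeds $T_i$, and $Q_\infty$ is the total number of customers present.

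The customers present from batches of age at most $t$ are those that would be found in a queue started empty $t$ time units ago. Their number increases to $Q_\infty$ as $t\to\infty$, so $Q_\infty$ has the steady-state distribution. To avoid moment conditions we allow $Q_\infty=\infty$. We let $\Pois(\infty)$ be the point mass at $\infty$, and we set $e^{-\infty}=0$ and $z^\infty=0$ for $0<z<1$. Then, for $a\in[0,\infty]$ and integers $k\ge1$,
\begin{equation}\label{poisEq}
\E{z^{kY}}=e^{-a(1-z^k)}\qquad\text{when } Y\sim\Pois(a).
\end{equation}

Our only queueing input is the classical probability that an $M/G/\infty$ queue is empty. We include its proof.

\begin{lemma}\label{emptyLemma}
Let $R_1,R_2,\dots$ be i.i.d.\ copies of a random variable $R\ge0$, independent of the ages. Then
\[
\PP{R_i\le T_i\text{ for all } i}=e^{-\lambda\E{R}}.
\]
\end{lemma}

\begin{proof}
There are $\Pois(\lambda t)$ ages in $(0,t]$. Given their number, they are independent and uniform when listed in random order. For $U$ uniform on $(0,t]$ and independent of $R$, we have $\PP{R>U}=\E{\min(R,t)}/t$. Hence
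\[
\PP{R_i\le T_i\text{ whenever } T_i\le t}
=\sum_{m=0}^\infty e^{-\lambda t}\frac{(\lambda t)^m}{m!}\left(1-\frac{\E{\min(R,t)}}{t}\right)^m
=e^{-\lambda\E{\min(R,t)}}.
\]
Let $t\to\infty$ and use monotone convergence on both sides.
\end{proof}

\subsection{The Poisson Sum through Marked Customers}\label{markSub}

Suppose now that every batch has $n$ customers. In the $M^n/G/\infty$ queue of \cite{dp} their service times are independent with common distribution $G$, but any joint distribution will do.

\begin{theorem}\label{fixedThm}
Let i.i.d.\ batches of size $n$ arrive to an infinite server queue at Poisson rate $\lambda>0$. Let $S_{(1)}\le\dots\le S_{(n)}$ be the ordered service times of a batch, with $S_{(0)}=0$. Then
\[
Q_\infty\stackrel{D}{=}\sum_{j=1}^n(n-j+1)Y_j,
\]
where the $Y_j\sim\Pois\left(\lambda\E{S_{(j)}-S_{(j-1)}}\right)$ are independent.
\end{theorem}

\begin{proof}
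Fix $0<z<1$ and color each customer red with probability $1-z$, independently of everything else. Let $R_i$ be the longest service time of a red customer in batch $i$, or $0$ if there is none. These are i.i.d.\ copies of some $R$, independent of the ages, and batch $i$ has no red customer present exactly when $R_i\le T_i$. By Lemma~\ref{emptyLemma},
\begin{equation}\label{keyEq}
\E{z^{Q_\infty}}=\PP{\text{no red customer is present}}=e^{-\lambda\E{R}}.
\end{equation}
Rank the customers of a batch by increasing service time, breaking ties by position in the list. Telescoping up to the highest red rank gives
\[
R=\sum_{j=1}^n\left(S_{(j)}-S_{(j-1)}\right)\mathbf{1}\{\text{one or more of the ranks } j,\dots,n\text{ is red}\}.
\]
Given the service times, the $j^{\text{th}}$ indicator has mean $1-z^{n-j+1}$, so
\begin{equation}\label{meanEq}
\E{R}=\sum_{j=1}^n\E{S_{(j)}-S_{(j-1)}}\left(1-z^{n-j+1}\right).
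\end{equation}
By \eqref{poisEq}, the right side of \eqref{keyEq} is therefore the generating function of $\sum_j(n-j+1)Y_j$. A generating function on $(0,1)$ determines the mass at each non-negative integer, and hence also the mass at $\infty$.
\end{proof}

\subsection{Exponential Service and the Harmonic Numbers}\label{harmSub}

Let $H_b=\sum_{k=1}^b 1/k$, with $H_0=0$. By expanding an exponential integral, Daw and Pender \cite[Subsection 2.2]{dp} found that their large batch limit involves a harmonic number with a Poisson index. In their conclusion they ask for further connections of this kind. Equation~\eqref{keyEq} identifies the index as the number of red customers in a batch, and it gives an exact counterpart at every batch size.

\begin{corollary}\label{harmCor}
Let $Q_\infty(n)$ be the steady-state number in system in Theorem~\ref{fixedThm} when the service times are independent and exponential with rate $\mu>0$. Then, for $0<z<1$ and $\theta<0$,
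\[
\E{z^{Q_\infty(n)}}=e^{-\frac{\lambda}{\mu}\E{H_B}}
\qquad\text{and}\qquad
\lim_{n\to\infty}\E{e^{\theta Q_\infty(n)/n}}=e^{-\frac{\lambda}{\mu}\E{H_X}},
\]
where $B\sim\mathrm{Bin}(n,1-z)$ and $X\sim\Pois(-\theta)$.
\end{corollary}

\begin{proof}
A batch has $B$ red customers, and the maximum of $b$ independent exponentials of rate $\mu$ has mean $H_b/\mu$. Thus $\E{R}=\E{H_B}/\mu$, and \eqref{keyEq} gives the first formula. For $z=e^{\theta/n}$ we have $n(1-z)\to-\theta$, so $B$ converges in distribution to $X$. Since $H_B\le B$ and $\E{B^2}\le|\theta|+\theta^2$, uniform integrability gives $\E{H_B}\to\E{H_X}$.
\end{proof}

\section{Random Batch Sizes}\label{randomSec}

We now let the batch size $N$ have any distribution on the non-negative integers. Subsection~\ref{extendSub} shows that this requires only an average over $N$. With the proof complete, Subsection~\ref{compareSub} sets it beside the earlier ones.

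\subsection{Averaging over the Batch Size}\label{extendSub}

Write $p_n=\PP{N=n}$. When $p_n>0$, let $S_{(1,n)}\le\dots\le S_{(n,n)}$ be the ordered service times of a batch conditioned on $N=n$, with $S_{(0,n)}=0$. Sizes with $p_n=0$ are omitted from all sums and products. The next theorem includes the $M^N/G/\infty$ queue of \cite{dp}.

\begin{theorem}\label{randomThm}
Let i.i.d.\ batches of finite random size arrive to an infinite server queue at Poisson rate $\lambda>0$. Then, as random variables with values in $\{0,1,\dots,\infty\}$,
\[
Q_\infty\stackrel{D}{=}\sum_{n=1}^\infty\sum_{j=1}^n(n-j+1)Y_{j,n},
\]
where the $Y_{j,n}\sim\Pois(a_{j,n})$ are independent and $a_{j,n}=\lambda p_n\E{S_{(j,n)}-S_{(j-1,n)}}$.
\end{theorem}

\begin{proof}
The derivation of \eqref{keyEq} made no use of the batch size. Applying \eqref{meanEq} conditionally on $N=n$ and summing the non-negative terms, we obtain
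\[
\E{z^{Q_\infty}}=e^{-\lambda\E{R}}=\prod_{n=1}^\infty\prod_{j=1}^n e^{-a_{j,n}\left(1-z^{n-j+1}\right)},\qquad 0<z<1.
\]
By \eqref{poisEq} and bounded convergence, this is the generating function of the stated sum.
\end{proof}

\begin{remark}
The theorem also shows when the steady state is finite. Let $W$ be the longest service time in a batch, or $0$ for an empty batch, so that $\sum_{j,n}a_{j,n}=\lambda\E{W}$. If $\E{W}<\infty$, then almost surely $\sum_{j,n}Y_{j,n}<\infty$, so only finitely many terms are nonzero and $Q_\infty$ is finite. If $\E{W}=\infty$, then $\E{z^{Q_\infty}}\le e^{-\lambda(1-z)\E{W}}=0$, so $Q_\infty$ is almost surely infinite. This recovers the stability criterion in \cite[Theorem 3]{toyoizumi}; see also \cite[Theorem 4.1]{mehra}.
\end{remark}

\subsection{Comparison with Earlier Proofs}\label{compareSub}

The argument of \cite{dp} starts from the full Poisson distribution of each of $n$ sub-queues and must then account for their dependence. Here there is one auxiliary queue, and only its probability of being empty is used. The truncation of the batch size and the splitting of arrivals by size also disappear.

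A proof of Theorem~\ref{randomThm} along the lines of \cite{dfp} has three steps.
\begin{enumerate}[a)]
\item Invoke the thinning theorem, for countably many labels with time-dependent probabilities, to see that the label counts at time $t$ are Poisson and mutually independent.
\item Integrate the label probabilities over time to identify the limiting means with the expected gaps.
\item Let $t\to\infty$ in the resulting infinite sum of random variables.
\end{enumerate}
That proof is brief on the page because the theorem cited in a) supplies both the Poisson marginals and the independence. The present proof replaces that theorem by Lemma~\ref{emptyLemma}, which concerns one count and only its mass at zero. Step b) becomes a finite telescoping sum, and step c) becomes the monotone limit of a single probability. In exchange we use the coloring and the uniqueness of generating functions. The thinning theorem does yield more than Theorem~\ref{randomThm} asserts, since it identifies the summands as counts of batches, and \cite{dfp} also treats non-stationary systems.

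Finally, if $K(u)$ is the number of customers of a batch who remain at age $u$, then $\PP{R>u}=1-\E{z^{K(u)}}$. Equation~\eqref{keyEq} is thus a probabilistic form of the classical formula
\[
\E{z^{Q_\infty}}=\exp\left(-\lambda\int_0^\infty\left(1-\E{z^{K(u)}}\right)\mathrm{d}u\right),
\]
and the conditioning in Lemma~\ref{emptyLemma} is the one commonly used to derive it; see \cite[Appendix C]{toyoizumi} and \cite[Theorem 3]{dfp}. The benefit of reading the integral as the mean of a longest red service time is that the order statistics appear at once, without the distribution of $K(u)$.

\section{Conclusion and Final Remarks}\label{concSec}

For i.i.d.\ batches arriving at stationary Poisson epochs, each value of the steady-state generating function on $(0,1)$ is the probability that an ordinary $M/G/\infty$ queue is empty. Expanding the mean service time of that queue over the gaps between order statistics gives the representation of Daw and Pender. For exponential service, computing the same mean from the number of red customers gives the harmonic numbers. Poisson arrivals enter only through Lemma~\ref{emptyLemma}. The same reduction may therefore be useful for other arrival processes whose single arrival queue has a tractable probability of being empty.

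\end{document}
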